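# The stochastic gradient scheme follows its SDE for all time on convex functions with a bounded set of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic gradient scheme with additive Gaussian noise is known to stay within $\mathcal O(h)$ of its high resolution SDE on bounded time intervals. The SDE, however, is mostly used to predict what happens when $t\to+\infty$. This article closes that gap for convex functions with a Lipschitz gradient and a nonempty bounded set of minimizers.

For a nondegenerate noise, any nonincreasing noise level and any nonincreasing sequence of small enough steps, we construct the scheme and the SDE on one probability space so that their $\mathrm L^2$ distance is at most $Ch$ at every iteration, where $h$ is the first step. The order is optimal, and neither strong convexity nor uniqueness of the minimizer is needed. For a constant step and an i.i.d. non Gaussian noise with an exponential moment, the same holds at order $\sqrt h\ln(1/h)$. The main tool is a coupling that turns confined nonexpansive dynamics into strict contractions, without any invariant measure.

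**Keywords:** stochastic gradient, SDEs, strong approximation, uniform in time estimates, coupling, convex optimization.

## 1 Introduction

Since the work of Su, Boyd and Candès [15], differential equations have been a standard tool for the analysis of first order methods. When the gradient of the objective $F:\mathbb R^d\to\mathbb R$ is evaluated with a random error, the natural model is an SDE [11]. We consider the scheme

$$X_{n+1}=X_n-h_n\nabla F(X_n)+h_n\sigma(t_n)MG_n,\qquad X_0=x_0, \tag{1}$$

where $t_n=h_0+\dots+h_{n-1}$, $\sigma$ is the noise level, $M$ is a matrix and the $G_n$ are independent standard Gaussian vectors. The associated high resolution SDE is

$$du(t)=-\nabla F(u(t))\,dt+\sqrt{h(t)}\,\sigma(t)M\,dB_t,\qquad u(0)=x_0, \tag{2}$$

where $h(t)=h_n$ on $[t_n,t_{n+1})$.

For a constant step $h$, an isotropic noise and a smooth drift, Dambrine, Dossal, Puig and Rondepierre [3] prove that $\|X_n-u(t_n)\|_{\mathrm L^2}\leqslant C_Th$ when $t_n\leqslant T$. They then study the SDE as $t\to+\infty$ for convex $F$. Their constant $C_T$ is exponential in $T^2$, so the first result does not allow one to apply the second to the algorithm. They also point to decreasing steps as the next case to understand. The question addressed here is whether the approximation holds with $T=+\infty$.

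The time uniform results that we know rely on strong convexity. Feng et al. [6] and Li and Wang [12] obtain weak approximations. Pedrotti and Whalley [14] prove a strong error of order $h$ with only a Lipschitz gradient, for a constant step, a constant isotropic noise and a stationary diffusion. Their constant blows up with the condition number. The strong approximations of Fontaine, De Bortoli and Durmus [7], who allow decreasing steps, and of Keslin and Wu [8] hold on a finite horizon.

For a merely convex function the dynamics need not contract, so discretization errors can accumulate. Moreover, when $h_n$ or $\sigma$ varies, there is no invariant measure on which to base an ergodic argument.

Our main result, Theorem 1, is the following. Let $F$ be convex with an $L$-Lipschitz gradient and a nonempty bounded set of minimizers. Let $M$ be invertible, and let $(h_n)$ and $\sigma$ be nonincreasing with $h_0\leqslant 1/(20L)$. Then (1) and (2) can be coupled so that

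$$\sup_{n\geqslant0}\|X_n-u(t_n)\|_{\mathrm L^2}\leqslant Ch_0 .$$

No integrability of the noise is required. The proof has two ingredients.

- The first is an error estimate of order $h_0$ that grows only as the square root of the accumulated variance of the noise (Proposition 1). As in [14], it exploits cancellations between local errors, but it needs no stationarity.
- The second is a coupling of two copies of the scheme that keeps them close during a window of iterations and brings them strictly closer at its end (Proposition 2). Reflection couplings [5] give contraction in $\mathrm L^1$, but their rare large excursions lose the order in $\mathrm L^2$. Contraction in $\mathrm L^2$ is known at high temperature for drifts that contract outside a compact set [13]. Here the temperature is small and may tend to zero.

Section 2 states the first estimate, which is proved in Appendix A. Section 3 constructs the coupling and proves the main theorem. It then treats non Gaussian noise and shows that the size of the set of minimizers must enter the constant.

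## 2 On the error of approximation under the synchronous coupling

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|$ for the norm of $\mathrm L^2(\Omega)$. The following hypotheses hold throughout.

$(H_1)$ $F$ is convex, $\nabla F$ is $L$-Lipschitz and $F^*=\min F$ is attained.

$(H_2)$ The steps are positive and nonincreasing, with $h_0\leqslant1/(20L)$. The function $\sigma$ is continuous and nonincreasing, with values in $(0,\bar\sigma]$. The matrix $M\in\mathbb R^{d\times d}$ is invertible and normalized by $\|M\|_{op}=1$.

We set

$$\kappa=\|M^{-1}\|_{op},\qquad \sigma_n=\sigma(t_n),\qquad \tau_n=\sum_{k<n}h_k^2\sigma_k^2 .$$

The accumulated variance $\tau_n$ is the relevant clock for the error. Recall that $(H_1)$ gives

$$\frac1{2L}|\nabla F(y)-\nabla F(x)|^2\leqslant F(y)-F(x)-\langle\nabla F(x),y-x\rangle\leqslant\frac L2|y-x|^2. \tag{3}$$

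In particular $\langle\nabla F(y)-\nabla F(x),y-x\rangle\geqslant|\nabla F(y)-\nabla F(x)|^2/L$, and the maps $x\mapsto x-h_n\nabla F(x)$ are 1-Lipschitz.

**Proposition 1.** *Assume $(H_1)$ and $(H_2)$, and take $G_n=(B_{t_{n+1}}-B_{t_n})/\sqrt{h_n}$. There is an absolute constant $C$ such that for all $n$,*

$$\|X_n-u(t_n)\|^2\leqslant Ch_0^2\Big[L\big(F(x_0)-F^*\big)+\kappa^2d\,\big(\sigma_0^2+L^2\tau_n\big)\Big]. \tag{4}$$

The proof is given in Appendix A. If $\sum h_n^2\sigma_n^2<+\infty$, the bound (4) is already uniform in time. Otherwise it is not, and Proposition 3 will show that the power of $\tau_n$ cannot be lowered. We then need a mechanism that forgets old errors.

## 3 Approximation on an infinite horizon

That mechanism is provided by the next proposition. If a nonexpansive chain spreads much less than the noise it receives, then a small measure preserving modification of this noise makes it contract.

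Let $\Psi_0,\dots,\Psi_{N-1}:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz and let $s_0,\dots,s_{N-1}>0$. Set $\theta_k=\sum_{i<k}s_i^2$ and $\theta=\theta_N$. For $g=(g_0,\dots,g_{N-1})\in\mathbb R^{Nd}$, define

$$Y_0(x,g)=x,\qquad Y_{k+1}(x,g)=\Psi_k(Y_k(x,g))+s_kMg_k .$$

**Proposition 2.** *Let $U\subset\mathbb R^d$ be closed and convex, and let $G$ be a standard Gaussian vector of $\mathbb R^{Nd}$. Assume that*

$$\operatorname{Var}\langle v,Y_k(x,G)\rangle\leqslant\frac{\theta}{40\kappa^2} \tag{5}$$

*for all $x\in U$, all unit vectors $v$ and all $k\leqslant N$ such that $\theta_k\geqslant\theta/2$. Set $\rho=(1-\frac1{16\kappa^2})^{1/2}$. Then for all $x,y\in U$ there is a pair $(G,G')$ of standard Gaussian vectors, whose joint law depends measurably on $(x,y)$, such that*

$$\|Y_N(x,G)-Y_N(y,G')\|\leqslant\rho|x-y|,\qquad \max_{k\leqslant N}\|Y_k(x,G)-Y_k(y,G')\|\leqslant21\kappa|x-y|. \tag{6}$$

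Write $\mathbb E_k$ for the conditional expectation given $G_0,\dots,G_{k-1}$, and $\nabla_k$ for the gradient with respect to $g_k$. The proof uses the fact that a predictable gradient is deterministic. The following quantitative form of this fact is a variant of the classical gain of a factor two in the Gaussian Poincaré inequality for functions with a centered gradient, see for example [2].

**Lemma 1.** *Every Lipschitz function $f$ of $G$ satisfies*

$$\sum_k\|\mathbb E_k\nabla_kf\|^2\leqslant\operatorname{Var}f, \tag{7}$$

$$\sum_k\|\mathbb E_k\nabla_kf-\mathbb E\nabla_kf\|^2\leqslant\sum_k\|\nabla_kf-\mathbb E_k\nabla_kf\|^2. \tag{8}$$

*Proof.* Expand $f=\sum c_\nu H_\nu$ in orthonormal Hermite polynomials, each multi-index $\nu$ being made of $N$ blocks of size $d$. Let $\mathcal A$ be the set of $\nu\neq0$ whose last nonzero block has total degree one.

We have $\partial_{k,i}H_\nu=\sqrt{\nu_{k,i}}\,H_{\nu-e_{k,i}}$, and $\mathbb E_k$ cancels the Hermite polynomials that involve a block of index at least $k$. Hence the left side of (7) equals $\sum_{\nu\in\mathcal A}c_\nu^2$, which proves (7).

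Likewise, the left side of (8) equals $\sum_{\nu\in\mathcal A,\,|\nu|\geqslant2}c_\nu^2$. The sum of the two sides of (8) is

$$\sum_k\|\nabla_kf-\mathbb E\nabla_kf\|^2=\sum_{|\nu|\geqslant2}|\nu|c_\nu^2,$$

which is at least twice the left side. □

*Proof of Proposition 2.* Let $\eta=1/(20\kappa)$, and let $\mu_x$ be the law of $(Y_N(x,G),\eta\sqrt\theta\,G)$ on $\mathbb R^d\times\mathbb R^{Nd}$. It is enough to prove that

$$W_2(\mu_x,\mu_y)\leqslant\rho|x-y|\qquad(x,y\in U). \tag{9}$$

Indeed, an optimal plan can be chosen measurably [16, Corollary 5.22], and it provides a pair $(G,G')$ with

$$\|Y_N(x,G)-Y_N(y,G')\|^2+\eta^2\theta\|G-G'\|^2\leqslant\rho^2|x-y|^2 .$$

Since $|Y_k(x,g)-Y_k(y,g')|\leqslant|x-y|+\sqrt\theta\,|g-g'|$, this gives (6).

Mollifying the $\Psi_k$ keeps them 1-Lipschitz and changes the $Y_k$ by a uniformly small amount. To prove (9), we may therefore assume that the $\Psi_k$ are smooth and that (5) holds with $32$ in place of $40$.

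Fix $x\in U$ and let $J_k=\partial_xY_k(x,G)$. Then $\|J_k\|_{op}\leqslant1$, and $J_{k+1}$ depends only on $G_0,\dots,G_{k-1}$. Given an index $l$ and a bounded random vector $p_l$, define for $k<l$

$$p_k=D\Psi_k(Y_k)^\top p_{k+1},\qquad \hat p_k=\mathbb E_k\,p_{k+1}.$$

Since $p_0=J_{k+1}^\top p_{k+1}$, we have

$$\mathbb E p_0=\mathbb E[J_{k+1}^\top\hat p_k],\qquad\text{and thus}\qquad|\mathbb Ep_0|\leqslant\|\hat p_k\|. \tag{10}$$

*Step 1: the mean Jacobian is small.* Let $\theta_l\geqslant\theta/2$. Take $p_l=v$, a deterministic unit vector, and $f=\langle v,Y_l\rangle$. Then $\nabla_kf=s_kM^\top p_{k+1}$ for $k<l$. By (7) and (10),

$$\frac{\theta}{32\kappa^2}\geqslant\operatorname{Var}f\geqslant\kappa^{-2}\sum_{k<l}s_k^2\|\hat p_k\|^2\geqslant\frac{\theta}{2\kappa^2}\,|\mathbb EJ_l^\top v|^2 .$$

Hence $\|\mathbb EJ_l\|_{op}\leqslant1/4$.

*Step 2: a gradient estimate.* Let $\varphi\in\mathcal C_c^\infty(\mathbb R^d\times\mathbb R^{Nd})$. We claim that

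$$\Big|\nabla_x\int\varphi\,d\mu_x\Big|\leqslant\rho\,\Big(\int|\nabla\varphi|^2d\mu_x\Big)^{1/2}. \tag{11}$$

Let $f=\varphi(Y_N,\eta\sqrt\theta G)$, and let $(p_N,\beta_0,\dots,\beta_{N-1})$ be the value of $\nabla\varphi$ at the same point. By homogeneity we may assume that $\|p_N\|^2+\sum\|\beta_k\|^2=1$. The left side of (11) is $q=|\mathbb Ep_0|$, and

$$\nabla_kf=s_kM^\top p_{k+1}+\eta\sqrt\theta\,\beta_k .$$

Since $\rho>3/4$, we may also assume that $q\geqslant3/4$.

For every $k$, (10) gives

$$\|p_{k+1}-\hat p_k\|^2=\|p_{k+1}\|^2-\|\hat p_k\|^2\leqslant1-q^2 .$$

When $\theta_{k+1}\geqslant\theta/2$, (10) and Step 1 give

$$q\leqslant\|\hat p_k-\mathbb E\hat p_k\|+\|\mathbb EJ_{k+1}\|_{op}\,|\mathbb E\hat p_k|\leqslant\|\hat p_k-\mathbb E\hat p_k\|+\tfrac14,$$

so that $\|\hat p_k-\mathbb E\hat p_k\|\geqslant1/2$. The sum of $s_k^2$ over these indices is at least $\theta/2$.

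Now take square roots in (8). The terms $\beta_k$ change each side by at most $\eta\sqrt\theta$. We obtain

$$\frac1{2\kappa}\sqrt{\frac\theta2}-\eta\sqrt\theta\leqslant\sqrt{\theta(1-q^2)}+\eta\sqrt\theta .$$

As $\frac1{2\sqrt2}-\frac1{10}>\frac14$, it follows that $1-q^2\geqslant1/(16\kappa^2)$. This is (11).

*Step 3: duality.* The passage from (11) to (9) is an instance of Kuwada's duality [10], and we recall the argument. Let $m_r=\mu_{x+r(y-x)}$ for $r\in[0,1]$. By (11), every smooth $\varphi(r,z)$ with compact support in $(0,1)\times\mathbb R^{d+Nd}$ satisfies

$$\Big|\int_0^1\!\!\int\partial_r\varphi\,dm_r\,dr\Big|\leqslant\rho|x-y|\Big(\int_0^1\!\!\int|\nabla_z\varphi|^2dm_r\,dr\Big)^{1/2}.$$

The Riesz theorem provides a field $v$, of norm at most $\rho|x-y|$ in $\mathrm L^2(dm_r\,dr)$, such that $\partial_rm_r+\operatorname{div}(v_rm_r)=0$. A narrowly continuous solution of this equation satisfies $W_2(m_0,m_1)\leqslant\int_0^1\|v_r\|_{\mathrm L^2(m_r)}dr$ by [1, Theorem 8.3.1]. This proves (9). □

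### 3.1 Time uniform approximation for a Gaussian noise

**Theorem 1.** *Assume $(H_1)$ and $(H_2)$, and assume that $\operatorname{argmin}F$ is bounded. There exist $C,c>0$, depending only on $F$, $L$, $M$, $x_0$ and $\bar\sigma$, with the following property. A Brownian motion $B$ and a sequence $(G_n)$ of independent standard Gaussian vectors can be constructed on one probability space so that the solutions of (1) and (2) satisfy*

$$\forall n\geqslant0,\qquad\|X_n-u(t_n)\|\leqslant C\max_{k\leqslant n}\Big(h_k\,e^{-c(\tau_n-\tau_k)}\Big)\leqslant Ch_0. \tag{12}$$

We first describe some consequences.

For a constant step, (12) is the estimate of [3] with $T=+\infty$, for a suitably chosen coupling. No coupling gives a better order. Indeed, for $F(x)=|x|^2/2$ and $nh=1$, the means already differ by $|(1-h)^n-e^{-1}|\,|x_0|\sim h|x_0|/(2e)$.

If $h_n\to0$ and $\tau_n\to+\infty$, the error tends to zero, so the scheme and the SDE merge. For instance, let $h_n=h_0(n+1)^{-\alpha}$ with $0<\alpha<1/2$, and let $\sigma$ have a positive limit. Separating the indices $k\geqslant n/2$ and $k<n/2$ in (12) gives

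$$\|X_n-u(t_n)\|=\mathcal O(h_n)\qquad(n\to+\infty).$$

Finally, $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz by (3). Therefore

$$\Big|\sqrt{\mathbb E[F(X_n)-F^*]}-\sqrt{\mathbb E[F(u(t_n))-F^*]}\Big|\leqslant C\sqrt{L/2}\;\max_{k\leqslant n}\Big(h_ke^{-c(\tau_n-\tau_k)}\Big).$$

This inequality does not involve the coupling. Under the hypotheses of Theorem 1, any bound on the expected gap $F-F^*$ along (2), such as those in [3, Section 3.1], thus holds for the algorithm at all iterations, up to a factor two and an additive $\mathcal O(h_0^2)$.

From now on we translate the origin so that $0\in\operatorname{argmin}F$. The boundedness of the set of minimizers is used only through the next lemma. We state it for the more general recursion

$$Z_{n+1}=Z_n-h_n\nabla F(Z_n)+h_n\sigma_nM\xi_n, \tag{13}$$

where the $\xi_n$ are i.i.d. and centered, with covariance $I_d$ and $\mathbb Ee^{\lambda_0|\xi_0|}<+\infty$ for some $\lambda_0>0$.

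**Lemma 2.** *Under the hypotheses of Theorem 1, there are $\gamma,C_0>0$, depending only on $F,L,x_0,\bar\sigma$ and the law of $\xi_0$, such that $\sup_t\mathbb E|u(t)|^4\leqslant C_0$ and the following holds. If (13) is started from $x$ at iteration $m$, then $\mathbb E|Z_n|^4\leqslant C_0$ for every $n\geqslant m$ such that $|x|\leqslant|x_0|+\gamma(t_n-t_m)$.*

*Proof.* By convexity, there are $R,b>0$ such that $\langle\nabla F(x),x\rangle\geqslant F(x)-F^*\geqslant b|x|$ for $|x|\geqslant R$. Consider the Lyapunov function

$$\mathcal E(x)=\exp\sqrt{1+\lambda^2|x|^2}.$$

It satisfies $|\nabla\ln\mathcal E|\leqslant\lambda$ and $\|D^2\mathcal E\|_{op}\leqslant2\lambda^2\mathcal E$. For small $\lambda$, Taylor's formula gives

$$\mathbb E\,\mathcal E(y+h_n\sigma_nM\xi_n)\leqslant e^{K\lambda^2h_n}\mathcal E(y),$$

with $K$ independent of $\lambda$. We may take $K\geqslant d\bar\sigma^2/L$. Fix $\lambda$ so small that $K\lambda\leqslant b/6$, and set $\gamma=b/6$.

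For $y=x-h_n\nabla F(x)$ we have $|y|^2\leqslant|x|^2-h_n\langle\nabla F(x),x\rangle$. Hence $\mathcal E(y)\leqslant\mathcal E(x)$ for all $x$, and $\mathcal E(y)\leqslant e^{-\lambda bh_n/3}\mathcal E(x)$ when $|x|\geqslant\max(R,1/\lambda)$. Therefore

$$\mathbb E[\mathcal E(Z_{n+1})\mid Z_n]\leqslant e^{-\lambda\gamma h_n}\mathcal E(Z_n)+Ch_n .$$

By iteration, $\mathbb E\,\mathcal E(Z_n)\leqslant e^{1+\lambda|x|-\lambda\gamma(t_n-t_m)}+C$, which bounds the fourth moment. The same estimates show that the generator of (2) applied to $\mathcal E$ is at most $-\lambda\gamma\mathcal E+C$. Itô's formula then gives the bound on $u$. □

*Proof of Theorem 1.* Let $\gamma,C_0$ be given by Lemma 2 for the Gaussian law, and set $\theta_*=40\kappa^2\sqrt{C_0}$. Cut the iterations into windows by setting $m_0=0$ and

$$m_{j+1}=\inf\{n:\ \tau_n-\tau_{m_j}\geqslant\theta_*\}.$$

There may be a last, infinite window. On each window, $\tau$ increases by at most $\theta^*=\theta_*+\bar\sigma^2/L^2$.

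*Contraction on a finite window.* Write $m=m_j$ and $m'=m_{j+1}$. Let $Y_k(x,g)$, for $m\leqslant k\leqslant m'$, be the scheme (1) started from $x$ at iteration $m$ with noise $g$. It has the form considered in Proposition 2, with $\theta=\tau_{m'}-\tau_m\geqslant\theta_*$.

If $\tau_k-\tau_m\geqslant\theta/2$, then $t_k-t_m\geqslant\theta_*/(2h_m\bar\sigma^2)$. By Lemma 2, condition (5) therefore holds on the ball $U$ with center $0$ and radius $r=\gamma\theta_*/(2h_m\bar\sigma^2)$.

Let $\Pi$ be the projection on $U$, so that $|x-\Pi x|\leqslant|x|^2/r\leqslant Ch_m|x|^2$. For arbitrary $x,y$, let $\pi^j_{x,y}$ be the law of the pair $(G,G')$ that Proposition 2 associates with $(\Pi x,\Pi y)$. The map $Y_k(\cdot,g)$ is 1-Lipschitz, so under this law

$$\|Y_k(x,G)-Y_k(y,G')\|\leqslant\rho_k|x-y|+Ch_m(|x|^2+|y|^2), \tag{14}$$

where $\rho_{m'}=\rho$ and $\rho_k=21\kappa$ for $m\leqslant k<m'$.

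*Construction.* Take a Brownian motion $B$ and, independently, i.i.d. uniform variables $(\zeta_j)$. Let $u$ solve (2), and set $G'_n=(B_{t_{n+1}}-B_{t_n})/\sqrt{h_n}$. Let $\mathcal H_j$ be generated by $B$ up to time $t_{m_j}$ and by $\zeta_0,\dots,\zeta_{j-1}$.

Suppose that the $G_n$, $n<m_j$, have been defined and are $\mathcal H_j$-measurable. Set $x=X_{m_j}$ and $y=u(t_{m_j})$. Using $\zeta_j$, draw the noise $G$ of the window from its conditional law given $G'$ under $\pi^j_{x,y}$. Given $\mathcal H_j$, the pair $(G,G')$ then has law $\pi^j_{x,y}$. In particular, $G$ is standard Gaussian and independent of $\mathcal H_j$. It is also $\mathcal H_{j+1}$-measurable.

On an infinite window take $G=G'$, in which case (14) holds with $\rho_k=1$. The resulting sequence $(G_n)$ is i.i.d. and standard Gaussian.

*Error.* Apply Proposition 1 from iteration $m_j$, conditionally on $\mathcal H_j$. With $F(y)-F^*\leqslant L|y|^2/2$ and Lemma 2, we get for every $k$ in the window

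$$\|Y_k(u(t_{m_j}),G')-u(t_k)\|\leqslant Ch_{m_j}. \tag{15}$$

Let $E_n=\|X_n-u(t_n)\|$. The fourth moments of $X_{m_j}$ and $u(t_{m_j})$ are at most $C_0$. Hence (14) and (15) give

$$E_{m_{j+1}}\leqslant\rho E_{m_j}+Ch_{m_j},\qquad E_n\leqslant21\kappa E_{m_j}+Ch_{m_j}\quad(m_j\leqslant n<m_{j+1}). \tag{16}$$

Since $E_0=0$, it follows that $E_n\leqslant C\sum_{i\leqslant j}\rho^{j-i}h_{m_i}$.

Define $c$ by $e^{-c\theta^*}=\sqrt\rho$. As $\tau_n-\tau_{m_i}\leqslant(j-i+1)\theta^*$, we have

$$\rho^{j-i}\leqslant\rho^{(j-i-1)/2}\,e^{-c(\tau_n-\tau_{m_i})}.$$

Summing over $i$ gives (12). □

### 3.2 Time uniform approximation for a non Gaussian noise

The SDE enters the previous proof only through its fourth moments and the local estimate (15). The same argument therefore applies to other perturbations of the Gaussian scheme.

**Theorem 2.** *Assume the hypotheses of Theorem 1, with a constant step $h$. Let $(Z_n)$ be given by (13) with $Z_0=x_0$, where the $\xi_n$ are i.i.d. and centered, with covariance $I_d$ and a finite exponential moment. Then $(Z_n)$ and the solution of (2) can be coupled so that*

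$$\sup_{n\geqslant0}\|Z_n-u(nh)\|\leqslant C\sqrt h\,\ln\frac1{hL},$$

*where $C$ depends only on $F,L,M,x_0,\bar\sigma$ and the law of $\xi_0$.*

*Proof.* We use Zaitsev's multidimensional Komlós–Major–Tusnády theorem [17] in the following form. For every $N$, the vectors $\xi_0,\dots,\xi_{N-1}$ can be coupled with independent standard Gaussian vectors $G'_i$ so that

$$\Big\|\max_{k\leqslant N}\Big|\sum_{i<k}(\xi_i-G'_i)\Big|\,\Big\|\leqslant C\ln(N+1),$$

where $C$ depends only on the law of $\xi_0$.

Take $N=\lceil1/(hL)\rceil$. Cut each window of the previous proof into blocks of $N$ iterations, the last one being possibly shorter. Use this coupling independently on each block.

On a window, let $Y_k=Y_k(Z_{m_j},G')$, $e_k=Z_k-Y_k$ and $\delta_k=\nabla F(Z_k)-\nabla F(Y_k)$. On a block that starts at iteration $l$, set

$$S_k=hM\sum_{i=l}^{k-1}\sigma_i(\xi_i-G_i'),\qquad S^*=\max_k|S_k|,\qquad z_k=e_k-S_k .$$

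Abel summation gives $\|S^*\|\leqslant Ch\sigma_l\ln N$. Since $z_{k+1}=z_k-h\delta_k$ and $\langle\delta_k,e_k\rangle\geqslant|\delta_k|^2/L$,

$$|z_{k+1}|^2\leqslant|z_k|^2-\frac h{2L}|\delta_k|^2+2hL|S_k|^2 .$$

Sum these inequalities, and use Cauchy–Schwarz with $Nh\leqslant2/L$. This gives $|z_k|^2+\frac14|z_k-e_l|^2\leqslant|e_l|^2+4(S^*)^2$. Expanding $|z_k+S_k|^2$, we get

$$|e_k|^2\leqslant|e_l|^2+2\langle e_l,S_k\rangle+9(S^*)^2 .$$

The middle term is centered. As $\sigma$ is nonincreasing, the sum of $h^2\sigma_l^2$ over the blocks of a window is at most $h^2\bar\sigma^2+\theta^*/N\leqslant Ch$. Hence $\|e_k\|\leqslant C\sqrt h\ln N$ on the whole window.

Now repeat the construction of Theorem 1 with $Z_n$ in place of $u(t_n)$, with this estimate in place of (15), and with $\mathcal H_j$ generated by the variables of the previous windows. The fourth moments of $Z_n$ are bounded by Lemma 2. As in (16), we obtain a copy $(X_n)$ of (1) with $\sup_n\|Z_n-X_n\|\leqslant C\sqrt h\ln N$. Gluing this coupling with that of Theorem 1 along the law of $(X_n)$ completes the proof. □

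### 3.3 The role of the set of minimizers

The next example shows that errors do accumulate along the minimizers, whatever the coupling. For $z=(x,y)\in\mathbb R^2$, let

$$F_R(z)=\int_0^{|z|}\min(r,R)\,dr-Rx+\tfrac12(x-3R)_+^2 .$$

This function is convex, its gradient is 2-Lipschitz, and $\operatorname{argmin}F_R=[R,3R]\times\{0\}$.

**Proposition 3.** *Fix a constant step $h\leqslant1/40$ and $\varepsilon\in(0,1)$. Take $F=F_R$, $x_0=(2R,0)$, $M=I_2$, $\sigma=1$ and $n=\lceil R^{2-\varepsilon}/h^2\rceil$. For $R$ large enough, every coupling of (1) and (2) satisfies*

$$\|X_n-u(t_n)\|\geqslant\frac h{32}R^{1-\varepsilon}.$$

Thus the constant in (12) must depend on the size of the set of minimizers. Since $\tau_n\sim R^{2-\varepsilon}$, the factor $\tau_n$ in (4) cannot be replaced by a smaller power.

*Proof.* Consider either process, with coordinates $(x,y)$. The drift of $y$ is $-\min(1,R/|z|)\,y$. Let $\bar y$ be the process driven by the same noise with drift $-\bar y/2$, and let $w$ be the accumulated noise in the first coordinate. By Gaussian tail bounds, outside an event whose probability decays faster than any power of $R$, we have $|\bar y|\leqslant\ln R$ and $|w|\leqslant R^{1-\varepsilon/4}$ up to time $t_n$.

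We work outside that event. As long as $|x-2R|\leqslant2R^{1-\varepsilon/4}$ and $|y|\leqslant2\ln R$, we have $R/|z|=\frac12+\mathcal O(R^{-\varepsilon/4})$. Hence $y-\bar y=\mathcal O(R^{-\varepsilon/4}\ln R)$, and the drift of $x$ is

$$\frac{Ry^2}{|z|(|z|+x)}=\frac{\bar y^2+o(1)}{8R}.$$

Its time integral is $\mathcal O(R^{1-\varepsilon}\ln^2R)$, so the two bounds on $x$ and $y$ persist up to time $t_n$.

The exceptional event is negligible in expectation by Cauchy–Schwarz, since both processes satisfy $\mathbb E|z-x_0|^2\leqslant2\tau_n$. The variance of $\bar y$ tends to $h$ for the SDE and to $h/(1-h/4)$ for the scheme. The means of the first coordinates at time $t_n$ therefore differ by

$$\frac{t_n}{8R}\Big(\frac h{1-h/4}-h+o(1)\Big)=\Big(\frac h{8(4-h)}+o(1)\Big)R^{1-\varepsilon}.$$

This difference is a lower bound on the $\mathrm L^2$ distance under any coupling. □

## 4 Conclusion

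For a smooth convex function with a nonempty bounded set of minimizers and an additive nondegenerate Gaussian noise, the high resolution SDE is a strong approximation of order $h$ of the stochastic gradient scheme on the whole time axis. This holds for all nonincreasing noise levels and all nonincreasing steps with $h_0\leqslant1/(20L)$. In this setting, the long time analysis of the SDE therefore applies to the algorithm.

Three questions are not settled here. When $\tau_n\to+\infty$, our coupling modifies the Brownian increments, and we do not prove (12) for the synchronous coupling. We do not treat a noise whose covariance depends on the position. Finally, the proof uses nonexpansiveness and a nondegenerate noise, so it does not apply to the Nesterov SDE of [3].

## A Proof of Proposition 1

Fix $n$. Mollifying $F$ preserves convexity, the constant $L$ and the lower bound $F\geqslant F^*$, which is all we use about $F^*$. It changes $\nabla F$ by a uniformly small amount. We may therefore assume that $F$ is $\mathcal C^\infty$, with bounded derivatives of every order at least two.

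Below, *smooth* means $\mathcal C^\infty$ with all derivatives of polynomial growth. The transition operators of (2) preserve this class. We write $u_t=u(t)$, $H_t=D^2F(u_t)$ and $a(t)=\sqrt{h(t)}\,\sigma(t)$. The function $a$ is nonincreasing and $\int_0^{t_n}a^2\leqslant\tau_n$. Let $(\mathcal F_t)$ be the Brownian filtration, and let

$$\mathcal L_t\phi=-\langle\nabla F,\nabla\phi\rangle+\tfrac12a(t)^2\,Tr\{MM^\top D^2\phi\}.$$

The first lemma replaces this second order operator by a first order one. It rests on an integration by parts formula of the type introduced by Driver [4].

**Lemma 3.** *Let $0<t-s\leqslant1/L$. There is a random vector $V_{s,t}$ such that*

$$\|V_{s,t}\|\leqslant\|\nabla F(u_t)\|+\kappa\,a(t)\sqrt{d/(t-s)} \tag{17}$$

*and, for all smooth scalar functions $\chi,\phi$ evaluated at $u_t$,*

$$\mathbb E[\chi\,\mathcal L_t\phi\mid\mathcal F_s]=\mathbb E\Big[\chi\langle\nabla\phi,V_{s,t}\rangle-\tfrac12a(t)^2\langle M^\top\nabla\chi,M^\top\nabla\phi\rangle\Bigm|\mathcal F_s\Big]. \tag{18}$$

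*Proof.* Set

$$\Lambda=\frac1{t-s}\int_s^t\frac1{a(r)}\big(I_d+(r-s)H_r\big)M^{-\top}dB_r .$$

For a smooth $f$, let $f_r(x)=\mathbb E[f(u_t)\mid u_r=x]$. Then $df_r(u_r)=a(r)\langle M^\top\nabla f_r(u_r),dB_r\rangle$. Differentiating the backward Kolmogorov equation shows that the drift of $\nabla f_r(u_r)$ is $H_r\nabla f_r(u_r)$. By the Itô isometry, and then Itô's formula for $(r-s)\nabla f_r(u_r)$,

$$\mathbb E[f(u_t)\Lambda\mid\mathcal F_s]=\frac1{t-s}\int_s^t\mathbb E\big[(I_d+(r-s)H_r)\nabla f_r(u_r)\mid\mathcal F_s\big]dr=\mathbb E[\nabla f(u_t)\mid\mathcal F_s].$$

Apply this identity to the components of $\chi MM^\top\nabla\phi$ and take the trace. This gives (18) with

$$V_{s,t}=-\nabla F(u_t)+\tfrac12a(t)^2MM^\top\Lambda .$$

Since $a(r)\geqslant a(t)$ for $r\leqslant t$, the Itô isometry gives (17). □

Choose $0=n_0<n_1<\dots<n_J=n$ so that each block $I_j=(t_{n_j},t_{n_{j+1}}]$ has length at most $1/(10L)$, and each block except the last has length at least $1/(20L)$. Set $n_{-1}=0$. For $t\in I_j$, let $V_t=V_{s,t}$ with $s=t_{n_{j-1}}$. Define

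$$b_j=\int_{I_j}\big(\|\nabla F(u_t)\|^2+\kappa^2dL\,a(t)^2\big)dt+\kappa^2d\,a(0)^2\,\mathbf 1_{j=0}.$$

From (17) we get

$$\int_{I_j}\|V_t\|^2dt\leqslant Cb_j\quad(j\geqslant1),\qquad L\Big(\int_{I_j}\|V_t\|\,dt\Big)^2\leqslant Cb_j\quad(j\geqslant0). \tag{19}$$

Itô's formula for $F(u_t)$ gives $\int_0^{t_n}\|\nabla F(u_t)\|^2dt\leqslant F(x_0)-F^*+\frac12dL\tau_n$. Hence

$$L\sum_jb_j\leqslant L(F(x_0)-F^*)+\kappa^2d\,(\sigma_0^2+2L^2\tau_n). \tag{20}$$

Let $w(t)=t_{k+1}-t$ on $[t_k,t_{k+1})$, so that $0\leqslant w\leqslant h_0$. For every smooth $\phi$,

$$\int_{t_k}^{t_{k+1}}\big(\phi(u_t)-\phi(u_{t_k})\big)dt=\int_{t_k}^{t_{k+1}}w(t)\,d\phi(u_t). \tag{21}$$

The second lemma bounds sums of the local errors

$$r_k=\int_{t_k}^{t_{k+1}}\big(\nabla F(u_t)-\nabla F(u_{t_k})\big)dt.$$

It is a nonstationary counterpart of the variance bounds of [9] used in [14].

**Lemma 4.** *For $n_j\leqslant m\leqslant n_{j+1}$, we have $\big\|\sum_{k=n_j}^{m-1}r_k\big\|^2\leqslant Ch_0^2Lb_j$.*

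*Proof.* Apply (21) to the components of $\nabla F$. The martingale part has second moment at most $h_0^2L^2d\int_{I_j}a^2\leqslant h_0^2Lb_j$. The remaining part is the value at $t=t_{n_j}$ of

$$A_t=\int_t^{t_m}w(r)\,(\mathcal L_r\nabla F)(u_r)\,dr .$$

Let $K$ be the supremum of $\|A_t\|$ on $[t_{n_j},t_m]$, which is finite. By the Markov property, $\mathbb E[A_t\mid\mathcal F_t]=\chi_t(u_t)$ for a smooth vector field $\chi_t$, and Itô's formula gives

$$A_t=\chi_t(u_t)+\int_t^{t_m}a(r)D\chi_r(u_r)M\,dB_r .$$

The two terms are orthogonal. So $\|\chi_t(u_t)\|\leqslant K$ and $\int_{t_{n_j}}^{t_m}a^2\,\mathbb E|D\chi_r(u_r)M|_{HS}^2\,dr\leqslant K^2$, where $HS$ denotes the Hilbert–Schmidt norm. Using (18) componentwise,

$$\begin{aligned}\|A_t\|^2&=2\int_t^{t_m}w\,\mathbb E\langle\chi_r,\mathcal L_r\nabla F\rangle\,dr\\&=\int_t^{t_m}w\,\mathbb E\big[2\langle\chi_r,H_rV_r\rangle-a^2\langle D\chi_rM,H_rM\rangle_{HS}\big]dr\\&\leqslant Kh_0L\Big[2\int_{I_j}\|V_r\|\,dr+\Big(d\int_{I_j}a^2\Big)^{1/2}\Big].\end{aligned}$$

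Taking the supremum over $t$ and using (19), we obtain $K^2\leqslant Ch_0^2Lb_j$. □

*Proof of Proposition 1.* Let $\tilde X$ be the scheme (1) with its noise replaced by $\int_{t_k}^{t_{k+1}}aM\,dB$. Nonexpansiveness and independence give

$$\|X_n-\tilde X_n\|^2\leqslant d\sum_kh_k^2(\sigma_k-\sigma_{k+1})^2\leqslant dh_0^2\sigma_0^2 .$$

It remains to bound $e_k=u_{t_k}-\tilde X_k$. With $\delta_k=\nabla F(u_{t_k})-\nabla F(\tilde X_k)$,

$$e_{k+1}-e_k=-\int_{t_k}^{t_{k+1}}\big(\nabla F(u_t)-\nabla F(\tilde X_k)\big)dt=-h_k\delta_k-r_k. \tag{22}$$

Fix a block $j$ and freeze the error at the beginning of the previous block. That is, set

$$p=e_{n_{j-1}},\qquad q_k=e_k-p,\qquad\psi(x)=F(x)-F(x-p),$$

$$D_j=\frac1L\sum_{k=n_j}^{n_{j+1}-1}h_k\|\delta_k\|^2,\qquad Q_j=\max_{n_j\leqslant k\leqslant n_{j+1}}\|q_k\|^2,$$

with the convention $D_{-1}=b_{-1}=0$. Two consecutive blocks have total length at most $1/(5L)$. So (22), Cauchy–Schwarz and Lemma 4 give

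$$Q_j\leqslant\tfrac25(D_{j-1}+D_j)+Ch_0^2L(b_{j-1}+b_j). \tag{23}$$

Apply the lower bound in (3) to the pairs $(u_t,u_t-p)$ and $(\tilde X_k,u_{t_k})$. Apply the upper bound to the pair $(\tilde X_k,u_{t_k}-p)$. Combining the three inequalities gives

$$\langle p,\nabla F(u_t)-\nabla F(\tilde X_k)\rangle\geqslant\psi(u_t)-\psi(u_{t_k})+\frac{|\nabla\psi(u_t)|^2+|\delta_k|^2}{2L}-\frac L2|q_k|^2. \tag{24}$$

For $j=0$ we have $\psi=0$. For $j\geqslant1$, the vector $p$ is known at time $t_{n_{j-1}}$. We may then use (21), (18) with $\chi=1$, and (19):

$$\begin{aligned}\sum_{k=n_j}^{n_{j+1}-1}\int_{t_k}^{t_{k+1}}\mathbb E[\psi(u_t)-\psi(u_{t_k})]\,dt&=\int_{I_j}w(t)\,\mathbb E\langle\nabla\psi(u_t),V_t\rangle\,dt\\&\geqslant-\frac1{2L}\int_{I_j}\|\nabla\psi(u_t)\|^2dt-Ch_0^2Lb_j .\end{aligned}$$

Integrate (24) over the block and take expectations. The terms in $\nabla\psi$ cancel, and (22) yields

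$$2\,\mathbb E\langle p,e_{n_{j+1}}-e_{n_j}\rangle\leqslant-D_j+\tfrac1{10}Q_j+Ch_0^2Lb_j .$$

Moreover,

$$|e_{n_{j+1}}|^2-|e_{n_j}|^2=2\langle p,e_{n_{j+1}}-e_{n_j}\rangle+|q_{n_{j+1}}|^2-|q_{n_j}|^2 .$$

Therefore

$$\|e_{n_{j+1}}\|^2-\|e_{n_j}\|^2\leqslant-D_j+\tfrac{11}{10}Q_j+Ch_0^2Lb_j .$$

Sum over $j$ and insert (23). Since $\frac{11}{10}\cdot\frac45<1$, the total contribution of the $D_j$ is nonpositive. Thus $\|e_n\|^2\leqslant Ch_0^2L\sum_jb_j$, and (20) gives (4). □
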